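\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{o_{\mathrm{P}}}

\title{A Sharp Lower Bound on the Error of\\ Local Asymptotic Normality for Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\citet{AWZa} proved Local Asymptotic Normality (LAN) for fixed-gap bandits whose suboptimal arms are pulled about $C_k\log T$ times, but found the normal approximation poor in simulations. We determine how much a different sampling scheme can improve it. The error is measured by the Le Cam distance from pairs of local alternatives to the nearest Gaussian pair. For smooth reward densities and given smooth $C_k$, the smallest error that horizon-dependent schemes can achieve, averaged over an interval of parameters, is $(c+o(1))/\sqrt{\log T}$ with an explicit $c\ge0$. For two arms from a smooth one-parameter family, the pull counts need not be assumed to converge. Every scheme whose regret is within a factor $\gamma$ of the Lai--Robbins bound has a worst-case error constant of at least $W(1/e)/(2\sqrt{\pi\gamma})$, where $W$ is Lambert's function. For Gaussian rewards this constant is attained.
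\end{abstract}

\section{Introduction}

In a bandit with $K$ arms and horizon $T$, an agent pulls arm $A_t\in[K]=\{1,\dots,K\}$ in round $t$ and sees a reward $Y_t$ drawn from that arm's distribution. Write $D_{k,t}$ for the number of pulls of arm $k$ in the first $t$ rounds. Suppose that one arm is strictly best and that $D_{k,T}/\log T$ has a positive deterministic limit $C_k$ for every other arm. \citet{AWZa} show that a regular parametric model is then Locally Asymptotically Normal (LAN), in contrast to the non-standard limit for gaps of order $T^{-1/2}$ \citep{AWZb}. Their simulations of UCB1 and Thompson sampling indicate that the limit is approached very slowly. This leaves open whether other statistics, another parametrization or a better sampling scheme could remove the problem.

We give a lower bound that covers all three remedies. Let $\theta$ be a scalar parameter that does not enter the optimal arm. Let $\rho_T(\theta)$ be the largest Le Cam distance between a pair of alternatives $\theta\pm h/\sqrt{\log T}$, with $h$ in a large enough bounded range, and the nearest Gaussian pair. For smooth densities and smooth $C_k$, every scheme with limits $C_k$ satisfies
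\begin{equation}\label{eq:intro}
\liminf_{T\to\infty}\sqrt{\log T}\int_\alpha^\beta\rho_T(\theta)\,\dd\theta\ \ge\ \frac{W(1/e)}{\sqrt{2\pi}}\int_\alpha^\beta
\frac{\big|\sum_k (C_k'J_k+C_kM_k/3)\big|}{2\big(\sum_kC_kJ_k\big)^{3/2}}\,\dd\theta .
\end{equation}
Here $J_k$ and $M_k$ are the second and third moments of the score of arm $k$, and $W(1/e)=0.2784\ldots$ solves $we^w=1/e$. Nothing is assumed about the speed at which $D_{k,T}/\log T$ converges. A two-stage scheme that knows $T$ attains \eqref{eq:intro}. When $\theta$ enters a single arm, a rate faster than $(\log T)^{-1/2}$ is possible for exactly one function $C_k$, up to scale. In a natural exponential family it is the reward variance to the power $-1/3$.

Low regret rules out this exception. Consider two arms from a smooth one-parameter family, and any scheme whose regret is asymptotically within a factor $\gamma$ of the bound of \citet{LR}. We show that the worst case of $\sqrt{\log T}\,\rho_T$ over compact sets of positive gaps is asymptotically at least $W(1/e)/(2\sqrt{\pi\gamma})$. For Gaussian rewards this is the exact value, and we also find the exact value for each given interval of gaps.

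Earlier quantitative results on post-bandit normality treat particular statistics under particular algorithms. \citet{HKZ} bound the Kolmogorov distance of the $t$-statistic under UCB1 by a multiple of $(\log\log T/\log T)^{1/6}$. \citet{Halder} prove a quantitative central limit theorem for a regularized algorithm. \citet{WCL} compute the standardized bias under index algorithms, which is of order $(\log T)^{-1/2}$ for UCB1. Such a bias need not survive a change of statistic, whereas $\rho_T$ is a property of the experiment. \citet{CL} prove a general trade-off between worst-case regret and the variability of the pull counts. Their argument, like ours, uses the dependence of these counts on the gap, but it concerns vanishing gaps.

Our method builds on sequential analysis. The idea of averaging over the parameter and using Stein's identity, so that no expansion of the stopping rule is needed, is due to \citet{W86,W89}, who applied it to pivots. We apply it to the Bayes risks that determine the Le Cam distance. The sum in the numerator of \eqref{eq:intro} corresponds to the skewness tensor in the conformal geometry of \citet{OAT}. For i.i.d.\ samples from an exponential family, optimal local Gaussian approximation was studied by \citet{Mammen}.

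Section~\ref{sec:ass} states the assumptions and defines $\rho_T$. Section~\ref{sec:rate} proves \eqref{eq:intro} and its sharpness. Section~\ref{sec:regret} treats regret constraints, and Section~\ref{sec:ill} evaluates the bound in the simulation design of \citet{AWZa}.

\section{Assumptions}\label{sec:ass}

Let $\theta$ range over an open interval $\Theta$. One may think of $\theta$ as a component of a larger parameter whose other components are held fixed. Arm $k$ gives i.i.d.\ rewards with density $f_k(\cdot\,|\,\theta)$ with respect to a $\sigma$-finite measure. Put $\ell_k=\log f_k$. Dots denote derivatives of log-likelihoods with respect to $\theta$.

\begin{assumption}\label{a:model}
There is a nonempty set $\KK\subsetneq[K]$ such that the arms outside $\KK$ do not depend on $\theta$. For $k\in\KK$:
\begin{itemize}
\item[(a)] $f_k>0$, and $\ell_k$ is four times continuously differentiable in $\theta$. Its derivatives of orders two, three and four are bounded, uniformly in the reward and locally uniformly in $\theta$.
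\item[(b)] $J_k(\theta)=\E_\theta\dot\ell_k^{\,2}>0$, and different values of $\theta$ give different reward distributions.
\end{itemize}
\end{assumption}

\begin{remark}
Assumption~\ref{a:model} covers one-parameter exponential families in their natural parametrization, as well as the Logistic and Student location families. By Taylor's theorem, part (a) gives $\E_\theta e^{u\dot\ell_k}\le e^{cu^2}$ for small $|u|$, locally uniformly in $\theta$. We may therefore differentiate under integral signs. Thus $J_k$ is $C^1$, the function $M_k=\E_\theta\dot\ell_k^{\,3}$ is continuous, and
\begin{equation}\label{eq:bartlett}
\E_\theta\ddot\ell_k=-J_k,\qquad
\E_\theta\dddot\ell_k+3\E_\theta\dot\ell_k\ddot\ell_k=-M_k,\qquad
2\E_\theta\dddot\ell_k=M_k-3J_k'.
\end{equation}
\end{remark}

A \emph{sampling scheme} specifies, for each horizon $T$, the law of $A_{t+1}$ given $\FF_t=\sigma(A_1,Y_1,\dots,A_t,Y_t)$. This law may depend on $T$, but not on $\theta$. Let $\PP_\theta$ be the law of the data, and write $s=\log T$ throughout.

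\begin{assumption}\label{a:scheme}
For every $\theta$ in a compact interval $[\alpha,\beta]\subset\Theta$ and every $k\in\KK$,
\[
D_{k,T}/s\to C_k(\theta)\in(0,\infty)\quad\text{in $\PP_\theta$-probability.}
\]
\end{assumption}

\begin{remark}
This is Assumption~2(b) of \citet{AWZa}, with almost sure convergence weakened to convergence in probability. It is not imposed in Section~\ref{sec:regret}.
\end{remark}

We call $(C_k)_{k\in\KK}$ the \emph{profile} of the scheme. With sums over $k\in\KK$, define, wherever the derivatives exist,
\begin{equation}\label{eq:tau}
I=\sum_kC_kJ_k,\qquad \tau=\frac{\sum_k(C_k'J_k+C_kM_k/3)}{2I^{3/2}} .
\end{equation}

We now define the error. Take two laws with positive densities $p_-$ and $p_+$, and put $\lambda=\frac12\log(p_+/p_-)$. Under prior weights proportional to $e^{a}$ and $e^{-a}$, the Bayes risk of testing one against the other is
\begin{equation}\label{eq:bayes}
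B(a)=\frac{1}{2\cosh a}\int\min(e^{a}p_-,e^{-a}p_+)=\frac1{2\cosh a}\int\sqrt{p_+p_-}\;e^{-|\lambda-a|},\qquad a\in\R .
\end{equation}
The Le Cam distance between two pairs with Bayes risks $B$ and $\tilde B$ equals $\sup_a|B(a)-\tilde B(a)|$ \citep{Torgersen}. Here total variation is normalized to lie in $[0,1]$.

Let $B_v$ belong to the Gaussian pair $(\NN(-\sqrt v,1),\NN(\sqrt v,1))$, and let $B_T(\theta,h,\cdot)$ belong to $(\PP_{\theta-h/\sqrt s},\PP_{\theta+h/\sqrt s})$. Fix $H\in(0,\infty)$ and set
\[
\rho_T(\theta)=\sup_{0<h\le H}\ \inf_{v\ge0}\ \sup_{a\in\R}\big|B_T(\theta,h,a)-B_v(a)\big| .
\]
This function is continuous, because $\theta\mapsto\PP_\theta$ is continuous in total variation.

\begin{remark}\label{r:full}
Any two members of a Gaussian shift $(\NN(m(h),\Sigma))_h$ with nonsingular $\Sigma$ are equivalent to a Gaussian pair. Hence $\rho_T(\theta)$ is a lower bound for the Le Cam distance between $(\PP_{\theta+h/\sqrt s}:|h|\le H)$ and every Gaussian shift. The map $m$ may be nonlinear, and $m$, $\Sigma$ and the dimension may depend on $T$ and $\theta$. Our lower bounds therefore also hold for the whole local experiment. Our claims of exact constants refer to $\rho_T$.
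\end{remark}

\section{The error of Local Asymptotic Normality}\label{sec:rate}

Each $B_v$ is an even function. Consequently, for $0<h\le H$,
\begin{equation}\label{eq:asym}
\rho_T(\theta)\ge|S_T(\theta)|,\qquad\text{where}\quad S_T(\theta)=\tfrac12\big(B_T(\theta,h,a)-B_T(\theta,h,-a)\big).
\end{equation}
Section~\ref{sec:identity} writes the asymmetry $S_T$ as a derivative plus a term that first-order asymptotics can evaluate. Section~\ref{sec:lower} integrates this identity, and Section~\ref{sec:attain} shows that the resulting bound is attained.

All constants come from the function
\[
\kappa(v,a)=\frac{a\,\exp\{-v/2-a^2/(2v)\}}{\sqrt{2\pi}\,\cosh a}=-\frac{v^{3/2}e^{-v/2}\phi_v'(a)}{\cosh a},\qquad v>0,
\]
where $\phi_v$ is the $\NN(0,v)$ density. We set $\kappa(0,a)=0$. For $a>0$, the maximum over $v$ is at $v=a$ and equals $2a/\{\sqrt{2\pi}(1+e^{2a})\}$. This in turn is largest at $a_*=(1+W(1/e))/2<1$. Thus
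\[
\kappa_*=\max_{v,a}|\kappa(v,a)|=\kappa(a_*,a_*)=\frac{W(1/e)}{\sqrt{2\pi}}=0.1110\ldots
\]
Below, $c$ denotes a positive constant that may change between uses, and $\lesssim$ means inequality up to a constant factor.

\subsection{An identity for the asymmetry}\label{sec:identity}

Fix $a>0$ and $h\in(0,H]$, and put $\delta=h/\sqrt s$. By \eqref{eq:bayes},
\[
S_T=\int\sqrt{p_+p_-}\,g(\lambda),\qquad g(x)=\frac{e^{-|x-a|}-e^{-|x+a|}}{4\cosh a}.
\]
The function $g$ is odd, bounded and Lipschitz. It is a multiple of $\sinh x$ on $[-a,a]$ and of $e^{-x}$ on $[a,\infty)$. Hence $g(x)=xG(x^2)$, where $G$ is bounded and Lipschitz on $[0,\infty)$, $G'$ is continuous except at $a^2$, and $\sqrt r\,G'(r)$ is bounded. For $v>0$, define
\[
F(x,v)=e^{-v/2}\int_0^\infty G(x^2+2vr)\,e^{-r}\,\dd r,\qquad \bar F(v)=\int F(x,v)\phi_v(x)\,\dd x .
\]
Then $F$ is $C^1$, and $|F|+|F_x|+|F_v|\lesssim e^{-v/2}$. Integration by parts in $r$ shows that $F$ solves the equation of \citet{Stein},
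\begin{equation}\label{eq:stein}
xF(x,v)-vF_x(x,v)=e^{-v/2}g(x).
\end{equation}

Let $\ell(\theta)=\sum_{t\le T:\,A_t\in\KK}\ell_{A_t}(Y_t\,|\,\theta)$. This is the log-likelihood, up to a term that does not depend on $\theta$. Introduce
\[
X=\delta\dot\ell,\quad V=-\delta^2\ddot\ell,\quad U=\delta^2\dddot\ell,\quad \tilde V=\sqrt{V^2+\delta^4},\quad Q=\delta^2\sum_{k\in\KK}D_{k,T},
\]
and
\[
\bar F_T(\theta)=\E_\theta F(X,\tilde V),\qquad
\Xi=\frac{UV}{\tilde V}F_v(X,\tilde V)+e^{-\tilde V/2}\,\frac{g(X+\delta U/6)-g(X)}{\delta}.
\]

\begin{proposition}\label{p:identity}
Let Assumption~\ref{a:model} hold.
\begin{itemize}
\item[(i)] Uniformly over all sampling schemes and over $\theta$ in compact sets, $\E_\theta\Xi^2=O(1)$ and
\[
\delta^{-1}S_T(\theta)=\bar F_T'(\theta)+\E_\theta\Xi+O(\delta).
\]
\item[(ii)] For all $v>0$, we have $\bar F'(v)=-\kappa(v,a)/(2v^{3/2})<0$.
\item[(iii)] Fix $\theta$. Suppose that, along a sequence of horizons, $D_{k,T}/s\to C_k\in(0,\infty)$ in $\PP_\theta$-probability for all $k\in\KK$. Then, along that sequence,
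\[
\bar F_T(\theta)\to\bar F(h^2I),\qquad
\E_\theta\Xi\to h^2\bar F'(h^2I)\sum_kC_k(M_k/3-J_k').
\]
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Part (i).} Let $2c_0>0$ be a lower bound for all $J_k$ on the compact set. The variables $\ddot\ell_k+c_0$ are bounded and have mean at most $-c_0$. So there is an $\eta>0$ with $\E_\theta e^{\eta(\ddot\ell_k+c_0)}\le1$ for all $k\in\KK$. Conditioning round by round gives $\E_\theta\exp\{\eta(\ddot\ell+c_0\sum_kD_{k,T})\}\le1$. With $R=(\ddot\ell+c_0\sum_kD_{k,T})^+$, we obtain
\begin{equation}\label{eq:R}
\E_\theta e^{\eta R}\le2,\qquad V\ge c_0Q-\delta^2R,\qquad 0\le\tilde V-V\le\delta^2(2R+1).
\end{equation}
In particular, for every fixed $b>0$,
\begin{equation}\label{eq:moment}
\E_\theta\big[(1+Q)\,e^{-bV+bc_0Q/2}\big]=O(1).
\end{equation}
Since $|U|\lesssim Q\lesssim\tilde V+\delta^2R$, we also have $|\Xi|\lesssim Qe^{-\tilde V/2}\lesssim1+\delta^2R$. Thus $\E_\theta\Xi^2=O(1)$.

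Let $p$ be the density of $\PP_\theta$. Taylor's theorem gives
\[
\sqrt{p_+p_-}/p=e^{-V/2+r_1},\qquad \lambda=X+\delta U/6+r_2,\qquad |r_1|+|r_2|\lesssim\delta^2Q.
\]
By \eqref{eq:moment}, deleting $r_1$ and $r_2$ changes $S_T$ by $O(\delta^2)$. By \eqref{eq:R}, so does replacing $V$ by $\tilde V$. Hence
\[
S_T(\theta)=\E_\theta\big[e^{-\tilde V/2}g(X+\delta U/6)\big]+O(\delta^2).
\]

The $\theta$-derivatives of $\log p$, $X$ and $\tilde V$ are $X/\delta$, $-V/\delta$ and $-UV/\tilde V$. For fixed $T$, the last two are bounded and the first has exponential moments, so we may differentiate under the integral sign. With $F$ and its derivatives evaluated at $(X,\tilde V)$,
\[
\bar F_T'(\theta)=\E_\theta\Big[\frac{XF-VF_x}{\delta}-\frac{UV}{\tilde V}F_v\Big].
\]
Adding $\E_\theta\Xi$ and using \eqref{eq:stein} yields
\[
\bar F_T'(\theta)+\E_\theta\Xi=\delta^{-1}\E_\theta\big[e^{-\tilde V/2}g(X+\delta U/6)+(\tilde V-V)F_x\big].
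\]
The last term contributes $O(\delta)$ by \eqref{eq:R}, which proves (i).

\emph{Part (ii).} Let $Z$ be standard normal and $\mathcal E$ an independent standard exponential variable. Then $\Omega=Z^2+2\mathcal E$ has the $\chi^2_3$ law, and $\bar F(v)=e^{-v/2}\E G(v\Omega)$. The $\chi_3^2$ law is the size-biased $\chi_1^2$ law. Gaussian integration by parts therefore gives
\begin{equation}\label{eq:Fbar}
\bar F(v)=e^{-v/2}\E[Z^2G(vZ^2)]=e^{-v/2}\E g'(\sqrt vZ)=e^{-v/2}(g*\phi_v)'(0).
\end{equation}
As a distribution, $g''-g$ consists of a point mass $1/(2\cosh a)$ at $-a$ and the opposite mass at $a$. By the heat equation,
\[
\bar F'(v)=\tfrac12e^{-v/2}\big((g''-g)*\phi_v\big)'(0)=\frac{e^{-v/2}\phi_v'(a)}{2\cosh a}=-\frac{\kappa(v,a)}{2v^{3/2}}.
\]

\emph{Part (iii).} Put $v=h^2I$ and $u_0=h^2\sum_kC_k\E_\theta\dddot\ell_k$. By the law of large numbers, $V$ and $\tilde V$ tend to $v$, and $U$ tends to $u_0$, in probability. By the martingale central limit theorem, $X$ converges in distribution to $\sqrt vZ$. This gives the first limit. The variable $\sqrt vZ$ has no atoms at $\pm a$, and $\Xi$ is uniformly integrable. So, by \eqref{eq:Fbar},
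\[
\E_\theta\Xi\to u_0\big\{\E F_v(\sqrt vZ,v)+\bar F(v)/6\big\}.
\]
Since $\E[2\mathcal E\,|\,\Omega]=2\Omega/3$,
\[
\E F_v(\sqrt vZ,v)=-\tfrac12\bar F(v)+\tfrac23e^{-v/2}\E[\Omega\,G'(v\Omega)]=\tfrac23\bar F'(v)-\tfrac16\bar F(v).
\]
The limit is thus $\frac23u_0\bar F'(v)$, and the last identity in \eqref{eq:bartlett} completes the proof.
\end{proof}

\subsection{Lower bound}\label{sec:lower}

Impose Assumptions~\ref{a:model} and~\ref{a:scheme}, and let $[\theta_1,\theta_2]\subset[\alpha,\beta]$. Integrating Proposition~\ref{p:identity}(i) and applying bounded convergence gives
\begin{equation}\label{eq:int}
\sqrt s\int_{\theta_1}^{\theta_2}S_T\,\dd\theta\ \to\
h\Big[\bar F(h^2I)\Big]_{\theta_1}^{\theta_2}+h^3\int_{\theta_1}^{\theta_2}\bar F'(h^2I)\sum_kC_k(M_k/3-J_k')\,\dd\theta ,
\end{equation}
where the last integrand is bounded. This requires no smoothness of the profile. If the $C_k$ are absolutely continuous, the chain rule and Proposition~\ref{p:identity}(ii) turn \eqref{eq:int} into
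\begin{equation}\label{eq:weak}
\sqrt s\int_{\theta_1}^{\theta_2}S_T\,\dd\theta\ \to\ -\int_{\theta_1}^{\theta_2}\kappa(h^2I,a)\,\tau\,\dd\theta .
\end{equation}

\begin{proposition}\label{p:lower}
Let Assumptions~\ref{a:model} and~\ref{a:scheme} hold. Suppose that the $C_k$ are absolutely continuous and that $H^2I\ge1$ on $[\alpha,\beta]$. Then
\[
\liminf_{T\to\infty}\sqrt{\log T}\int_\alpha^\beta\rho_T(\theta)\,\dd\theta\ge\kappa_*\int_\alpha^\beta|\tau(\theta)|\,\dd\theta .
\]
If the $C_k$ are $C^1$, then also $\limsup_T\sqrt{\log T}\,\rho_T(\theta)\ge\kappa_*|\tau(\theta)|$ for every $\theta$ in a dense $G_\delta$ subset of $[\alpha,\beta]$.
\end{proposition}

\begin{proof}
Split $[\alpha,\beta]$ into finitely many intervals $\mathcal I_j$ and pick $\theta_j\in\mathcal I_j$. On $\mathcal I_j$, apply \eqref{eq:asym} and \eqref{eq:weak} with $a=a_*$ and $h=\sqrt{a_*/I(\theta_j)}\le H$. The lower limit is then at least
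\[
\sum_j\Big|\int_{\mathcal I_j}\kappa\big(a_*I(\theta)/I(\theta_j),a_*\big)\,\tau(\theta)\,\dd\theta\Big| .
\]
As the mesh tends to zero, the factor $\kappa(\cdot,a_*)$ tends to $\kappa_*$ uniformly, and $\sum_j|\int_{\mathcal I_j}\tau|\to\int|\tau|$. This proves the first claim.

For the second claim, the sets $\bigcup_{T\ge n}\{\sqrt s\,\rho_T>\kappa_*|\tau|-1/n\}$ are open. They are dense, because the first claim holds on every subinterval. Baire's theorem applies to their intersection.
\end{proof}

\begin{remark}
The proof uses only that $B_v$ is even. Proposition~\ref{p:lower} therefore also bounds the distance to mixed normal experiments, in which the information is random, observed and ancillary. Moreover, $\log T$ can be replaced by any sequence $s\to\infty$ in Assumption~\ref{a:scheme}, in the definition of $\rho_T$, and in Propositions~\ref{p:identity} and~\ref{p:lower}.
\end{remark}

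\subsection{Attaining the bound}\label{sec:attain}

The bound is attained by schemes that commit smoothly to their final sample sizes well before reaching them. For a stopping time $\sigma$, let $\ell^\sigma$ be the log-likelihood of the first $\sigma$ rounds.

\begin{proposition}\label{p:two}
Let Assumption~\ref{a:model} hold and let $\theta_T\to\theta\in\Theta$. Suppose that there are stopping times $\sigma=\sigma_T\le T$, integers $n_k=n_{k,T}$, and numbers $C_k>0$ and $C_k'$ such that, under $\PP_{\theta_T}$ and for $k\in\KK$:
\begin{itemize}
\item[(a)] $D_{k,T}$ is $\FF_\sigma$-measurable, and $\min(D_{k,T},n_k)-D_{k,\sigma}\ge cs$;
\item[(b)] $n_k/s\to C_k$, and $D_{k,\sigma}/s$ converges in probability to a constant $m_k$;
\item[(c)] $\xi_k=(D_{k,T}-n_k)/\sqrt s$ is bounded in $L^2$ and, with $\zeta=\dot\ell^\sigma(\theta_T)/\sqrt s$, the pair $(\xi_k,\zeta)$ converges in distribution to a centered normal pair with covariance $C_k'$.
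\end{itemize}
Define $I$ and $\tau$ by \eqref{eq:tau}. Then $\limsup_T\sqrt s\,\rho_T(\theta_T)\le\kappa_*|\tau|$. If $H^2I\ge1$, then $\sqrt s\,\rho_T(\theta_T)\to\kappa_*|\tau|$.
\end{proposition}

\begin{proof}
Let $h_T\in(0,H]$ converge, possibly along a subsequence, to $h\ge0$. Put $\delta=h_T/\sqrt s$ and $v_T=\delta^2\sum_kn_kJ_k(\theta_T)$, so that $v_T\to v=h^2I$. We show that
\begin{equation}\label{eq:exp}
\sup_a\Big|\sqrt s\,\big(B_T(\theta_T,h_T,a)-B_{v_T}(a)\big)+\tau\kappa(v,a)\Big|\to0 .
\end{equation}
The upper bound follows by taking for $h_T$ a near-maximizer in the definition of $\rho_T$. The lower bound follows from \eqref{eq:asym} with $h^2I=a=a_*$, since $\kappa$ is odd in $a$.

Let $\psi(u)=\int\sqrt{p_+p_-}\,e^{iu\lambda}$. For the Gaussian pair this transform is $e^{-(1+u^2)v_T/2}$. Since $e^{-|x|}=\pi^{-1}\int e^{iux}(1+u^2)^{-1}\dd u$,
\begin{equation}\label{eq:fourier}
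B_T(\theta_T,h_T,a)-B_{v_T}(a)=\frac1{2\pi\cosh a}\int e^{-iua}\,\frac{\psi(u)-e^{-(1+u^2)v_T/2}}{1+u^2}\,\dd u .
\end{equation}
Let $\psi_k$ be the same transform for one reward from arm $k$. Then $|\psi_k|\le1$, and
\[
\psi_k(u)=\E_{\theta_T}\exp\Big\{\tfrac12\delta^2\ddot\ell_k+O(\delta^4)+iu\big(\delta\dot\ell_k+\tfrac16\delta^3\dddot\ell_k+O(\delta^4)\big)\Big\},
\]
with real remainders. Expand the exponential to third order and use \eqref{eq:bartlett}. For a small fixed $\eta>0$, all large $T$ and $|u|\le\eta/\delta$, this gives
\begin{equation}\label{eq:psi}
\log\psi_k(u)=-(1+u^2)\Big(\tfrac12\delta^2J_k(\theta_T)+\tfrac16iu\delta^3M_k(\theta_T)\Big)+O\big(\delta^4(1+u^2)^2\big).
\end{equation}
In this range, $|\psi_k|\le e^{-c\delta^2(1+u^2)}$ and $|1-\psi_k|\lesssim\delta^2(1+u^2)$.

Let $L_\sigma$ be the variable $\sqrt{p_+p_-}\,e^{iu\lambda}/p$ computed from the first $\sigma$ rounds. Its modulus is bounded by a constant, because $D_{k,\sigma}\le n_k$ and $\ddot\ell_k$ is bounded. Think of each arm's rewards as being read from an i.i.d.\ sequence. The entries that are unread at time $\sigma$ are again i.i.d.\ and are independent of $\FF_\sigma$. By (a),
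\[
\psi=\E\Big[L_\sigma\prod_k\psi_k^{D_{k,T}-D_{k,\sigma}}\Big],\qquad
\prod_k\psi_k^{n_k}=\E\Big[L_\sigma\prod_k\psi_k^{n_k-D_{k,\sigma}}\Big].
\]
The two integrands differ by at most a constant times
\begin{equation}\label{eq:diff}
\Big(\prod_k|\psi_k|^{cs}\Big)\sqrt s\sum_k|\xi_k|\,|1-\psi_k| .
\end{equation}
Combining this with (c), and applying \eqref{eq:psi} to $\prod_k\psi_k^{n_k}$, we find
\begin{equation}\label{eq:dom}
\sqrt s\,\frac{|\psi(u)-e^{-(1+u^2)v_T/2}|}{1+u^2}\lesssim h_T^2\,e^{-ch_T^2u^2},\qquad |u|\le\eta/\delta .
\end{equation}

For the range $|u|>\eta/\delta$, substitute $u=\omega/\delta$. Its contribution to \eqref{eq:fourier}, multiplied by $\sqrt s$, is at most a constant times
\[
\int_{|\omega|>\eta}\big(|\psi_k(\omega/\delta)|^{cs}+e^{-cs\omega^2}\big)\,\omega^{-2}\,\dd\omega ,
\]
for any one $k\in\KK$. Now $\psi_k(\omega/\delta)\to\E_\theta e^{i\omega\dot\ell_k}$. As $J_k>0$, this limit has modulus less than one for all but countably many $\omega$. The integral therefore tends to zero.

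If $h=0$, then \eqref{eq:exp} follows, because the right side of \eqref{eq:dom} has integral $O(h_T)$. Let $h>0$, fix $u$, and put $v_\sigma=h^2\sum_km_kJ_k$. By the martingale central limit theorem, $h\zeta$ has limiting variance $v_\sigma$. From \eqref{eq:psi} and the law of large numbers,
\begin{align*}
L_\sigma\prod_k\psi_k^{n_k-D_{k,\sigma}}&=\exp\big\{iuh\zeta+u^2v_\sigma/2-(1+u^2)v/2\big\}+\op(1),\\
\sqrt s\Big(\prod_k\psi_k^{D_{k,T}-n_k}-1\Big)&=-\tfrac12(1+u^2)h^2\sum_kJ_k\xi_k+\op(1).
\end{align*}
The product of the left sides is uniformly integrable by \eqref{eq:diff}. By (c), $\E[\xi_ke^{iuh\zeta}]\to iuhC_k'e^{-u^2v_\sigma/2}$. Hence
\[
\sqrt s\Big(\psi-\prod_k\psi_k^{n_k}\Big)\to-iu(1+u^2)e^{-(1+u^2)v/2}\,h^3\sum_k\tfrac12C_k'J_k .
\]
By \eqref{eq:psi}, the quantity $\sqrt s\,(\prod_k\psi_k^{n_k}-e^{-(1+u^2)v_T/2})$ has the same limit with $\frac16C_kM_k$ in place of $\frac12C_k'J_k$. The two limits add up to $-iu(1+u^2)e^{-(1+u^2)v/2}v^{3/2}\tau$. By \eqref{eq:dom} and dominated convergence, $\sqrt s$ times \eqref{eq:fourier} converges, uniformly in $a$, to
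\[
\tau v^{3/2}e^{-v/2}\phi_v'(a)/\cosh a=-\tau\kappa(v,a).\qedhere
\]
\end{proof}

When $\KK$ consists of one arm, we drop the subscript $k$ and define
\begin{equation}\label{eq:neutral}
C^\circ(\theta)=\exp\Big(-\int^\theta\frac{M}{3J}\Big),\qquad\text{so that}\qquad
\tau=-\frac{1}{\sqrt{C^\circ J}}\Big(\sqrt{C^\circ/C}\Big)' .
\end{equation}
The constant of integration plays no role.

\begin{proposition}\label{p:attain}
Let Assumption~\ref{a:model} hold.
\begin{itemize}
\item[(i)] Let the $C_k$ be positive and $C^1$ near $[\alpha,\beta]$, with $H^2I\ge1$ on $[\alpha,\beta]$. There is a horizon-dependent scheme that satisfies Assumption~\ref{a:scheme} with this profile and has $\sqrt{\log T}\,\rho_T\to\kappa_*|\tau|$ uniformly on $[\alpha,\beta]$.
\item[(ii)] Let $\KK$ consist of one arm, and let $C$ be any positive function on $[\alpha,\beta]$. A scheme with profile $C$ and $\int_\alpha^\beta\rho_T=o(1/\sqrt{\log T})$ exists if and only if $C$ is a constant multiple of $C^\circ$.
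\end{itemize}
\end{proposition}

\begin{proof}
\emph{Part (i).} Choose a compact interval $\Theta'$, containing $[\alpha,\beta]$ in its interior, on which the $C_k$ are positive and $C^1$. Let $m=\frac12\min_k\min_{\Theta'}C_k$. Pull every arm in $\KK$ exactly $\lfloor ms\rfloor$ times, let $\sigma$ be the end of this stage, and let $\hat\theta$ maximize $\ell^\sigma$ over $\Theta'$. Next bring the count of each $k\in\KK$ up to $\lceil sC_k(\hat\theta)\rceil$. Spend the remaining rounds outside $\KK$.

Let $\theta_T\to\theta$ in $[\alpha,\beta]$, and fix a small $\epsilon>0$. By identifiability and Chernoff's bound, outside an event of probability $O(e^{-cs})$ we have $\ell^\sigma-\ell^\sigma(\theta_T)\le-cs$ at all points of a fixed finite grid that are at least $\epsilon/2$ from $\theta_T$. Here $c$ does not depend on the grid. Since $|\ddot\ell^\sigma|\lesssim s$, a fine enough grid then forces $|\hat\theta-\theta_T|\le\epsilon$. By Hoeffding's inequality and the bound on third derivatives, outside another such event $\ddot\ell^\sigma\le-cs$ on this $\epsilon$-neighborhood. The likelihood equation now shows that $\sqrt s(\hat\theta-\theta_T)$ is bounded in $L^2$ and equals $\zeta/(m\sum_kJ_k)+\op(1)$.

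By the delta method, Proposition~\ref{p:two} applies with $n_k=\lceil sC_k(\theta_T)\rceil$. Since the sequence $\theta_T$ was arbitrary and $\tau$ is continuous, the convergence is uniform.

\emph{Part (ii).} If $C$ is a multiple of $C^\circ$, then $\tau=0$. The scheme above then has $\sqrt s\,\rho_T\to0$ uniformly, for any $H$. Conversely, suppose that $\sqrt s\int\rho_T\to0$. Then the right side of \eqref{eq:int} vanishes on every subinterval, so $\bar F(h^2I)$ is Lipschitz. By Proposition~\ref{p:identity}(ii), $I$ and $C$ are Lipschitz too. Now \eqref{eq:weak} gives $\tau=0$ almost everywhere, and \eqref{eq:neutral} shows that $C^\circ/C$ is constant.
\end{proof}

\begin{remark}
In a natural exponential family, $J$ is the reward variance and $M=J'$, so $C^\circ=J^{-1/3}$. For a Bernoulli arm with success probability $p$, for instance, the exceptional profile is proportional to $\{p(1-p)\}^{-1/3}$. Adaptive sampling then cancels the skewness of the rewards and makes $\int\rho_T$ of smaller order than under a fixed sample size. In a symmetric location family $M=0$. There, the rate $(\log T)^{-1/2}$ can be beaten on an interval only if the profile is constant on it.
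\end{remark}

\section{Regret constraints}\label{sec:regret}

We now replace Assumption~\ref{a:scheme} by a bound on regret. Let $K=2$. Let both arms come from one family $f(\cdot\,|\,\theta)$, $\theta\in\Theta$, that satisfies (a) and (b) of Assumption~\ref{a:model} and has a finite, strictly increasing mean. Write $\KL$ for the Kullback--Leibler divergence within this family.

For $\gamma\ge1$, call a scheme \emph{$\gamma$-optimal} if, whenever an arm $k$ has parameter $\theta$ and the other arm has parameter $\theta^*>\theta$,
\[
\limsup_{T\to\infty}\frac{\E D_{k,T}}{\log T}\le\frac{\gamma}{\KL(\theta,\theta^*)} .
\]
Equivalently, its regret is asymptotically at most $\gamma$ times the lower bound of \citet{LR}. Fix the parameter of arm 1 at $\theta^*$, and let $\theta$ be the parameter of arm 2, so that $\KK=\{2\}$. Abbreviate $\KL(\theta)=\KL(\theta,\theta^*)$.

\begin{proposition}\label{p:regret}
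In this setting, let $\alpha<\beta<\theta^*$, and let $H^2J\ge\KL$ on $[\alpha,\beta]$. Every $\gamma$-optimal scheme satisfies
\begin{equation}\label{eq:window}
\liminf_{T\to\infty}\sqrt{\log T}\sup_{[\alpha,\beta]}\rho_T\ \ge\
\kappa_*\,\frac{\Big(\sqrt{C^\circ(\alpha)\KL(\alpha)/\gamma}-\sqrt{C^\circ(\beta)\KL(\beta)}\Big)^+}{\int_\alpha^\beta\sqrt{C^\circ J}\,\dd\theta}.
\end{equation}
Consequently, for every $H>0$,
\begin{equation}\label{eq:universal}
\sup_{\alpha<\beta<\theta^*}\ \liminf_{T\to\infty}\sqrt{\log T}\sup_{[\alpha,\beta]}\rho_T\ \ge\ \frac{\kappa_*}{\sqrt{2\gamma}}=\frac{W(1/e)}{2\sqrt{\pi\gamma}} .
\end{equation}
\end{proposition}

\begin{proof}
Let $r$ be the left side of \eqref{eq:window}. We may assume that $r<\infty$, and we pass to a subsequence along which it is attained as a limit. Take $h=H$ and $a=a_*$. By Proposition~\ref{p:identity}(i) and \eqref{eq:asym}, the bounded functions $\bar F_T$ have a common Lipschitz constant on $[\alpha,\beta]$. Along a further subsequence, they converge to a Lipschitz function $\bar F_\infty$. We show that $D_{2,T}/s$ converges in probability along this subsequence, at each $\theta\in(\alpha,\beta)$.

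\emph{Step 1: every limit law is degenerate.} For a pair of densities and $|u|<1$, put $b=(1+u)/2$. The Hellinger transform satisfies
\[
\int p_+^bp_-^{1-b}=b(1-b)\int_0^\infty z^{b-2}(1+z)B(\tfrac12\log z)\,\dd z ,
\]
where $(1+z)B(\frac12\log z)=\int\min(p_+,zp_-)\le\min(1,z)$. By dominated convergence, two sequences of pairs whose Le Cam distance tends to zero have Hellinger transforms that differ by $o(1)$.

For a Gaussian pair, the transform is $e^{-(1-u^2)v/2}$. Consider next the bandit pair at $\theta'\pm\delta'$, with $\theta'\in[\alpha,\beta]$ and $\delta'\le\delta$. Expand the log-likelihood around $\theta'+u\delta'$. The linear terms cancel, and \eqref{eq:moment} controls the cubic remainder. The transform is therefore
\[
\mathcal L\big(\theta'+u\delta',(1-u^2)\delta'^2\big)+O(\delta),\qquad\text{where }\ \mathcal L(\vartheta,x)=\E_\vartheta\exp\{x\ddot\ell(\vartheta)/2\}.
\]
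Since $\rho_T\to0$ uniformly on $[\alpha,\beta]$, we may compare the two formulas. First take $(\theta',\delta')=(\theta+\delta/4,\sqrt{13}\,\delta/4)$ and $u=\pm1/\sqrt{13}$. Then take $(\theta',\delta')=(\theta,\delta)$ and $u\in\{0,\frac12\}$. These choices give, in turn, the two equalities
\[
\mathcal L(\theta,\tfrac34\delta^2)=\mathcal L(\theta+\tfrac12\delta,\tfrac34\delta^2)+o(1)=\mathcal L(\theta,\delta^2)^{3/4}+o(1).
\]
By \eqref{eq:moment}, $e^{-V/2}$ is uniformly integrable under $\PP_\theta$. Any weak limit $\Upsilon$ of it thus satisfies $\E\Upsilon^{3/4}=(\E\Upsilon)^{3/4}$, and is constant by strict concavity. By $\gamma$-optimality, $D_{2,T}/s$ is tight, so $V=H^2J(\theta)D_{2,T}/s+\op(1)$. Hence every subsequential limit law of $D_{2,T}/s$ is a point mass, say at $C$.

\emph{Step 2: $1/\KL(\theta)\le C\le\gamma/\KL(\theta)$.} The upper bound is Fatou's lemma. For the lower bound we use the change of measure of \citet{LR}. Let $\theta'>\theta^*$ and $\epsilon>0$. By the law of large numbers, the event
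\[
\big\{D_{2,T}\le T/2,\ \log(\dd\PP_\theta/\dd\PP_{\theta'})\le(C\,\KL(\theta,\theta')+\epsilon)s\big\}
\]
has $\PP_\theta$-probability tending to one. Its $\PP_{\theta'}$-probability is then eventually at least $\frac12T^{-C\,\KL(\theta,\theta')-\epsilon}$. That probability is also $O(s/T)$, because arm 1 is inferior under $\theta'$. Let $\epsilon\downarrow0$ and $\theta'\downarrow\theta^*$.

\emph{Step 3: conclusion.} Proposition~\ref{p:identity}(iii) gives $\bar F(H^2CJ(\theta))=\bar F_\infty(\theta)$. As $\bar F'<0$, this determines $C=C(\theta)$ uniquely and shows that it is locally Lipschitz on $(\alpha,\beta)$. So Assumption~\ref{a:scheme} holds along our subsequence on compact subintervals of $(\alpha,\beta)$.

By \eqref{eq:asym} and \eqref{eq:weak}, for each $h\le H$ we have $\kappa(h^2I,a_*)|\tau|\le r$ almost everywhere. Apply this to a countable dense set of $h$. Since $H^2I\ge H^2J/\KL\ge1$, we obtain $\kappa_*|\tau|\le r$ almost everywhere. By \eqref{eq:neutral},
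\[
\big|(\sqrt{C^\circ/C})'\big|\le(r/\kappa_*)\sqrt{C^\circ J}.
\]
Integrating, and using Step 2 near the two endpoints, gives \eqref{eq:window}.

For \eqref{eq:universal}, let $\beta\uparrow\theta^*$ and then $\alpha\uparrow\theta^*$, and use $\KL(\alpha)\sim J(\theta^*)(\theta^*-\alpha)^2/2$. The condition on $H$ holds once $\alpha$ is close to $\theta^*$.
\end{proof}

For $\NN(\theta,1)$ rewards, $J=1$ and we may take $C^\circ=1$. If $[\alpha,\beta]$ corresponds to the gaps $\Delta=\theta^*-\theta\in[\Delta_1,\Delta_2]$, the right side of \eqref{eq:window} becomes
\begin{equation}\label{eq:gauss}
\frac{W(1/e)}{2\sqrt\pi}\cdot\frac{(\Delta_2/\sqrt\gamma-\Delta_1)^+}{\Delta_2-\Delta_1}.
\end{equation}
The scheme of Proposition~\ref{p:attain} has no regret guarantee outside the interval for which it was built. The next result uses a scheme that knows neither the means nor which arm is better.

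\begin{proposition}\label{p:gauss}
Let the two arms be Gaussian with unit variance, and let $\gamma\ge1$.
\begin{itemize}
\item[(i)] There is a horizon-dependent $\gamma$-optimal scheme such that, for all $H$ and all $\alpha<\beta<\theta^*$,
\[
\limsup_{T\to\infty}\sqrt{\log T}\sup_{[\alpha,\beta]}\rho_T\le\frac{W(1/e)}{2\sqrt{\pi\gamma}}.
\]
\item[(ii)] If $H\ge\Delta_2$, the infimum of $\limsup_T\sqrt{\log T}\sup_{[\alpha,\beta]}\rho_T$ over all $\gamma$-optimal schemes equals \eqref{eq:gauss}.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\Gamma$ be continuous on $(0,\infty)$ and $C^1$ near $[\Delta_1,\Delta_2]$, with $2/\Delta^2\le\Gamma(\Delta)\le2\gamma/\Delta^2$. We construct a $\gamma$-optimal scheme, depending only on $\Gamma$, with
\begin{equation}\label{eq:Gamma}
\limsup_T\sqrt s\sup_{[\alpha,\beta]}\rho_T\le\kappa_*\max_{[\Delta_1,\Delta_2]}\big|(\Gamma^{-1/2})'\big| .
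\end{equation}
It combines triple sampling \citep{Hall} with the fixed-horizon version of UCB1 \citep{ACF}. Put $\Gamma_s=\min(\Gamma,s)$ and $s'=s+s^{3/4}$.
\begin{enumerate}
\item Pull each arm $\lceil\sqrt s\,\rceil$ times. Let $\hat\Delta$ be the absolute difference of the sample means, and call the arm with the lower sample mean the trailer.
\item Pull each arm another $\lceil s\Gamma_s(\hat\Delta)/2\rceil$ times. Let $\tilde\Delta$ be the absolute difference of the means of these new rewards.
\item Pull the trailer until its count is at least $N=\lceil s'\Gamma_s(\tilde\Delta)\rceil$.
\item From then on, pull the arm with the larger index, defined as its sample mean plus $\sqrt{2s/D_{k,t}}$.
\end{enumerate}
Stages 1--3 take $O(s^2)$ rounds.

\emph{Regret.} By symmetry, let arm 2 be inferior. The following bounds are uniform for $\Delta$ in compact subsets of $(0,\infty)$. Let $E_1$ be the event that arm 2 is the trailer, that $|\hat\Delta-\Delta|\le s^{-1/12}$ and $|\tilde\Delta-\Delta|\le s^{-1/3}$, and that the sample mean of arm 2 after stage 3 is within $s^{-1/3}$ of $\theta$. Gaussian tail bounds, with a union bound over the value of $N$, give $\PP_\theta(E_1^c)=O(e^{-cs^{1/3}})$.

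Let $E_2$ be the event that the index of arm 1 exceeds $\theta^*-s^{-1/3}$ at every count. Then
\[
\PP_\theta(E_2^c)\le\sum_{n\ge1}\exp\{-s-ns^{-2/3}/2\}\le2s^{2/3}/T .
\]
On $E_1$ and for large $T$, arm 2 ends stage 3 with count $N=(1+o(1))s\Gamma(\Delta)$, and $N\ge2s'/\tilde\Delta^2$. Its index is then at most
\[
\theta+s^{-1/3}+(\Delta+s^{-1/3})(1+s^{-1/4})^{-1/2}<\theta^*-s^{-1/3}.
\]
So on $E_1\cap E_2$, arm 2 is never pulled in stage 4. On $E_2$, the count $D_{2,T}$ is at most $O(s^2)$ plus the number of counts $n\ge s^2$ at which the index of arm 2 exceeds $\theta^*-s^{-1/3}$. That number has expectation at most $\sum_{n\ge s^2}e^{-n\Delta^2/8}=o(1)$. Altogether,
\[
\E_\theta D_{2,T}\le(1+o(1))s\Gamma(\Delta)+O(s^2)\PP_\theta(E_1^c)+o(1)+2s^{2/3},
\]
and the scheme is $\gamma$-optimal.

\emph{Error.} Let $\Delta_T\to\Delta$ in $[\Delta_1,\Delta_2]$, and let $\theta_T=\theta^*-\Delta_T$. Consider a modified scheme that always takes arm 2 as the trailer, clips $\hat\Delta$ to within $s^{-1/12}$ of $\Delta_T$, clips $\tilde\Delta$ to within $s^{-1/3}$ of $\Delta_T$, and pulls only arm 1 in stage 4. By the same tail bounds, the two schemes produce the same data with probability $1-o(s^{-1/2})$, uniformly over parameters within $H/\sqrt s$ of $\theta_T$. Their values of $\rho_T(\theta_T)$ thus differ by $o(s^{-1/2})$.

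For the modified scheme, let $\sigma$ be the end of stage 2, and let $n_2=\lceil s'\Gamma(\Delta_T)\rceil$. Conditions (a) and (b) of Proposition~\ref{p:two} hold with $C_2=\Gamma(\Delta)$ and $m_2=\Gamma(\Delta)/2$. Given stage 1, the stage-2 mean of arm 1 minus that of arm 2 is jointly normal with the stage-2 score. Its mean is $\Delta_T$, its variance is $(4+o(1))/(s\Gamma(\Delta))$, and its covariance with the score is $-1$. The stage-1 score is $\op(\sqrt s)$. Since $\Gamma$ is $C^1$ near $\Delta$, condition (c) holds with $C_2'=-\Gamma'(\Delta)$. Then $|\tau|=|(\Gamma^{-1/2})'(\Delta)|$, which proves \eqref{eq:Gamma}.

\emph{Choice of $\Gamma$.} For (i), take $\Gamma(\Delta)=2\gamma/\Delta^2$. For (ii), the lower bound is Proposition~\ref{p:regret}. For the upper bound, let $\Gamma^{-1/2}$ be a straight line, truncated to lie between $\Delta/\sqrt{2\gamma}$ and $\Delta/\sqrt2$. If $\Delta_2/\sqrt\gamma<\Delta_1$, take a horizontal line strictly between $\Delta_2/\sqrt{2\gamma}$ and $\Delta_1/\sqrt2$. Otherwise, take $\Delta_1'<\Delta_1$ and $\Delta_2'>\Delta_2$, and use the line through $(\Delta_1',\Delta_1'/\sqrt2)$ and $(\Delta_2',\Delta_2'/\sqrt{2\gamma})$. In both cases the truncation has no effect near $[\Delta_1,\Delta_2]$. Applying \eqref{eq:Gamma}, and letting $\Delta_1'\uparrow\Delta_1$ and $\Delta_2'\downarrow\Delta_2$ in the second case, gives \eqref{eq:gauss}.
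\end{proof}

\begin{remark}
These schemes also attain the order $(\log T)^{-1/2}$ for the whole local experiment of Remark~\ref{r:full}. Under the modified scheme, the likelihood ratio at $h$ is
\[
\exp\Big\{h\zeta+hZ\sqrt{(D_{2,T}-D_{2,\sigma})/s}-h^2D_{2,T}/(2s)\Big\},
\]
where $Z$ is standard normal and independent of $\FF_\sigma$. Replacing $D_{2,T}$ by $n_2$ gives the likelihood ratio of an exact Gaussian shift on the same sample space. The two exponents differ by $O(s^{-1/2})$ in $L^2$, and both ratios are bounded in $L^2$. By the Cauchy--Schwarz inequality, the two laws differ by $O(s^{-1/2})$ in total variation, uniformly in $|h|\le H$. We do not determine the best constant for this larger experiment.
\end{remark}

\section{Numerical illustration}\label{sec:ill}

\citet{AWZa} simulate two arms with unit-variance Logistic errors under UCB1 and Gaussian Thompson sampling. Let $\theta$ be the mean of the inferior arm. Then $J=\pi^2/9$ and $M=0$. Both algorithms have the profile $C=2/\Delta^2$; see \citet{FG} and, for Thompson sampling, \citet[Corollary~2.2]{Han}. Hence $|\tau|=3/(\pi\sqrt2)$ at every gap.

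Take any compact interval of positive gaps, and let $H$ be at least the largest of them. By Proposition~\ref{p:lower}, the average of $\rho_T$ over this interval is at least
\[
\frac{3W(1/e)}{2\pi^{3/2}}\cdot\frac{1+o(1)}{\sqrt{\log T}}\approx\frac{0.075}{\sqrt{\log T}},
\]
for these two algorithms and for every other scheme with the same profile. The constant does not depend on the gap. This agrees with their observation that widening the gap does not make the statistics for the inferior arm look normal.

The bound is asymptotic, so numerical values indicate its scale only. Its leading term is $0.030$ at their horizon $T=500$, and it falls to $0.01$ only at $T\approx3\times10^{24}$.

\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{ACF}
Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002), ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, 47, 235--256.

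\bibitem[Chen and Lu(2026)]{CL}
Chen, Y. and Lu, J. (2026), ``Bandit allocational instability,'' arXiv:2602.07472.

\bibitem[Fan and Glynn(2022)]{FG}
Fan, L. and Glynn, P. W. (2022), ``The typical behavior of bandit algorithms,'' arXiv:2210.05660.

\bibitem[Halder et~al.(2026)]{Halder}
Halder, B., Sengupta, I., Chowdhury, K., Praharaj, S., and Khamaru, K. (2026), ``Stabilizing bandits using regularization: Precise regret and a quantitative central limit theorem,'' arXiv:2603.10184.

\bibitem[Hall(1981)]{Hall}
Hall, P. (1981), ``Asymptotic theory of triple sampling for sequential estimation of a mean,'' \emph{Annals of Statistics}, 9, 1229--1238.

\bibitem[Han(2026)]{Han}
Han, Q. (2026), ``Thompson sampling: Precise arm-pull dynamics and adaptive inference,'' arXiv:2601.21131.

\bibitem[Han et~al.(2024)]{HKZ}
Han, Q., Khamaru, K., and Zhang, C.-H. (2024), ``UCB algorithms for multi-armed bandits: Precise regret and adaptive inference,'' arXiv:2412.06126.

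\bibitem[Lai and Robbins(1985)]{LR}
Lai, T. L. and Robbins, H. (1985), ``Asymptotically efficient adaptive allocation rules,'' \emph{Advances in Applied Mathematics}, 6, 4--22.

\bibitem[Mammen(1987)]{Mammen}
Mammen, E. (1987), ``Optimal local Gaussian approximation of an exponential family,'' \emph{Probability Theory and Related Fields}, 76, 103--119.

\bibitem[Okamoto et~al.(1991)]{OAT}
Okamoto, I., Amari, S., and Takeuchi, K. (1991), ``Asymptotic theory of sequential estimation: Differential geometrical approach,'' \emph{Annals of Statistics}, 19, 961--981.

\bibitem[Stein(1972)]{Stein}
Stein, C. (1972), ``A bound for the error in the normal approximation to the distribution of a sum of dependent random variables,'' in \emph{Proceedings of the Sixth Berkeley Symposium}, vol.~2, 583--602.

\bibitem[Torgersen(1970)]{Torgersen}
Torgersen, E. N. (1970), ``Comparison of experiments when the parameter space is finite,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 16, 219--249.

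\bibitem[Van den Akker et~al.(2025a)]{AWZa}
Van den Akker, R., Werker, B. J. M., and Zhou, B. (2025a), ``Local asymptotic normality for multi-armed bandits,'' arXiv:2512.12192.

\bibitem[Van den Akker et~al.(2025b)]{AWZb}
Van den Akker, R., Werker, B. J. M., and Zhou, B. (2025b), ``Valid post-contextual bandit inference,'' arXiv:2505.13897.

\bibitem[Wang et~al.(2026)]{WCL}
Wang, L., Chen, Y., and Lu, J. (2026), ``Sharp characterization of bias in post-bandit inference,'' arXiv:2608.01069.

\bibitem[Woodroofe(1986)]{W86}
Woodroofe, M. (1986), ``Very weak expansions for sequential confidence levels,'' \emph{Annals of Statistics}, 14, 1049--1067.

\bibitem[Woodroofe(1989)]{W89}
Woodroofe, M. (1989), ``Very weak expansions for sequentially designed experiments: Linear models,'' \emph{Annals of Statistics}, 17, 1087--1102.

\end{thebibliography}

\end{document}
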